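# Near-Optimal Regret for Generalized Linear Bandits with Optional Stopping and Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In heteroskedastic generalized linear bandits (GLBs), a reward is typically an average of $n_t$ responses, with dispersion $1/n_t$. Kim, Lee, and Yun (2026) let an adversary choose $n_t$ before the responses arrive, and show that a corruption budget $C$ then costs an additive term. We ask what happens when the adversary can watch the responses and decide when to stop, while still reporting $n_t$ truthfully. Optional stopping alone leaves the regret at order $\sqrt T$, and so does a constant corruption budget alone. Together they force $\Omega(T^{2/3})$ regret, already with two Bernoulli arms. For every self-concordant GLM we prove that, up to logarithmic factors and horizon-independent terms, the regret is at most
$$d\sqrt{\textstyle\sum_t\sigma_t^2}+\sqrt d\,C^{1/3}\big(\textstyle\sum_t\sigma_t\big)^{2/3},$$
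where $\sigma_t^2$ is the dispersion times the slope of the link at the optimal arm. We also determine how the second term shrinks to an additive one as stopping is restricted. A lower bound for Bernoulli, Poisson, and Gaussian responses matches it in every regime.

## 1 Introduction

**Heteroskedastic Generalized Linear Bandits.** In a GLB, arm $x\in\mathbb R^d$ has mean reward $\mu(\langle x,\theta_\star\rangle)$, where $\mu=m'$ for a log-partition function $m$. Kim et al. (2026) give each round its own dispersion $g_t$. Their examples include a click-through rate over $n_t$ impressions and an event rate over an exposure $n_t$, both with $g_t=1/n_t$.

**Adversarial Corruptions.** If an adversary can shift the observed rewards by a total of $C$, the optimal regret of linear bandits is $\widetilde\Theta(d\sqrt T+dC)$ (Bogunovic et al., 2021; He et al., 2022). Bounds that are additive in $C$ also hold under varying and heavy-tailed noise (Yu et al., 2025; Tani and Futami, 2026) and with adaptation to curvature (Kim et al., 2026). These algorithms cap the weight of each round, however precise it is. Their analyses require the uncorrupted reward to be conditionally unbiased.

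**Optional Stopping.** In the examples above, $n_t$ often depends on the responses. A campaign ends when its click budget is spent, and a selling period ends at stock-out. Stopped averages are biased (see Shin et al., 2019). The bias can be a constant fraction of the standard deviation in every round, so charging it to $C$ gives a vacuous bound.

The classical remedy is to weight each average by its full sample size (Senn, 2014), which is exactly what robustness to corruption forbids. Robust sequential inference (Huber, 1965; Wang and Ramdas, 2023) does not face this conflict, because it observes the individual responses. To our knowledge, the combination has not been studied.

**Interaction Protocol.** Exposure ranges over $\mathbb T=\mathbb N_0$ or $\mathbb T=[0,\infty)$. A *response process with parameter $z$* is a right-continuous process $Y$ on $\mathbb T$ with stationary independent increments and
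$$\mathbb E\,e^{\lambda Y(n)}=e^{n[m(z+\lambda)-m(z)]}.$$
For fixed $n$, the average $Y(n)/n$ follows the GLM with dispersion $1/n$. By *Bernoulli*, *Poisson*, and *Gaussian* responses we mean a Bernoulli random walk, a Poisson process, and a Brownian motion with drift. Round $t\in[T]$ has four steps.

1. The learner is shown a compact, possibly adversarial arm set $\mathcal X_t$ and picks $x_t\in\mathcal X_t$.
2. The adversary commits to a planned exposure $N_t\in(0,\infty]$.
3. A fresh response process $Y_t$ with parameter $z_t=\langle x_t,\theta_\star\rangle$ starts. The adversary ends it at a finite, possibly randomized stopping time $n_t\in(0,N_t]$. Put $r_t=Y_t(n_t)/n_t$ and $g_t=1/n_t$.
4. The adversary picks $c_t$, and the learner sees $N_t$, $n_t$, and $\tilde r_t=r_t+c_t$.

The budget satisfies $\sum_t|c_t|\le C$ almost surely, and $C$ is known. With $x_{t,\star}$ an optimal arm, the regret is
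$$\mathrm{Reg}(T)=\sum_t\big[\mu(\langle x_{t,\star},\theta_\star\rangle)-\mu(z_t)\big].$$
The *stopping ratio* is $\rho=\max_tN_t/n_t\in[1,\infty]$. Requiring $\rho=1$ gives the protocol of Kim et al. (2026), and $\rho=\infty$ leaves stopping unrestricted.

**Contributions.** We ask:

> *Does corruption still cost only an additive term when the dispersion is truthful but is chosen by optional stopping?*

It does not. Let $\dot\mu_{t,\star}=\dot\mu(\langle x_{t,\star},\theta_\star\rangle)$, $\sigma_t^2=g_t\dot\mu_{t,\star}$, $V=\sum_t\sigma_t^2$, and $\Sigma=\sum_t\sigma_t$. The price of combining stopping with corruption is
$$\Xi_\rho(C,\Sigma)=\min\Big\{d\rho C,\ \ \rho^{1/4}\sqrt{dC\Sigma},\ \ \sqrt d\,C^{1/3}\Sigma^{2/3}\Big\},$$
where only the last entry is kept when $\rho=\infty$.

1. **A Curvature-Aware Upper Bound.** Our algorithm `CPT-GLB` has regret $\widetilde O(d\sqrt V+\Xi_\rho(C,\Sigma))$ plus horizon-independent terms, without knowing $\rho$ (**Theorem 2**). It rests on a confidence sequence that remains valid when capped weights depend on the noise (**Theorem 1**).
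2. **A Matching Lower Bound.** Every policy suffers $\widetilde\Omega(\Xi_\rho(C,\Sigma))$, up to truncation at linear regret (**Theorem 3**). Stopping lets the adversary hide a gap $\Delta$ at a cost of order $\Delta^3$ per round, instead of $\Delta$.
3. **A One-Pass Variant.** For Gaussian responses, one extra entry in the weight of Kim et al. (2026) attains the unrestricted rate up to a factor $d^{1/6}$ (**Proposition 1**).

**Table 1.** Regret terms that grow with $T$, without logarithmic factors.

| Result | Regret | Stopping | Responses | Computation |
|---|---|---|---|---|
| He et al. (2022) | $d\sqrt T$ | ✗ | Linear | One pass |
| Kim et al. (2026) | $d\sqrt V$ | ✗ | Self-concordant | One pass |
| **Theorem 2** | $d\sqrt V+\Xi_\rho(C,\Sigma)$ | ✓ | Self-concordant | $T^{O(d)}$ |
| **Proposition 1** | $d\sqrt V+d^{2/3}C^{1/3}\Sigma^{2/3}$ | ✓ | Gaussian | One pass |
| **Theorem 3** (lower bound) | $\Xi_\rho(C,\Sigma)$ | ✓ | Bernoulli, Poisson, Gaussian | |

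**Notation.** We write $\wedge$ and $\vee$ for minimum and maximum, $g_{\max}=\max_tg_t$, and $\bar C=C+1/T$. We assume $T\ge2$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. The symbol $\widetilde O$ also hides logarithms and polynomial factors in the constants $S,R_s,L_\mu$ below.

## 2 Assumptions

We keep the assumptions of Kim et al. (2026).

**Assumption 1.** All arms have norm at most $1$, and $\theta_\star\in\Theta=\{\theta:\|\theta\|_2\le S\}$.

**Assumption 2.** We have $m\in C^3(\mathbb R)$, $\dot\mu>0$, and $|\ddot\mu|\le R_s\dot\mu$. On $[-S,S]$, $1/\kappa\le\dot\mu\le L_\mu$.

Let $\gamma=1+2R_sS$, and read $1/R_s$ as $\infty$ when $R_s=0$. Integrating the self-concordance inequality gives
$$\dot\mu(z')\le e^{R_s|z'-z|}\dot\mu(z)\qquad(z,z'\in\mathbb R).\tag{1}$$
Integrating once more and using $(1-e^{-x})/x\ge1/(1+x)$ gives
$$|\mu(z')-\mu(z)|\ge\dot\mu(z)\,|z'-z|/\gamma\qquad(z,z'\in[-S,S]).\tag{2}$$

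## 3 Our Algorithm: CPT-GLB

`CPT-GLB` (Capped Pairwise Testing) plays optimistically among the parameters that no rival has refuted. Estimation by pairwise tests on a net goes back to Le Cam (1973) and Birgé (1983). Our contribution is the test.

### 3.1 Overview of the Algorithm

Fix $\delta\in(0,1)$ and let $\varepsilon_0=\min\{S,\,1/(4R_s),\,1/(L_\mu T^2)\}$. Take an $\varepsilon_0$-net $\mathcal N\subset\Theta$ of size at most $(3S/\varepsilon_0)^d$, and set
$$\Lambda=d\log(3S/\varepsilon_0)+\log(1/\delta),\qquad\alpha=8\Lambda/\bar C.$$

For $\theta,\theta'\in\mathcal N$ and a round $s$, define
$$u_s=\langle x_s,\theta'-\theta\rangle,\qquad\Delta_s=\mu(\langle x_s,\theta'\rangle)-\mu(\langle x_s,\theta\rangle),\qquad k_s=\frac{n_su_s\Delta_s}{\gamma}.$$
The quantity $k_s\ge0$ measures how informative round $s$ is about the pair. The weight and test statistic are
$$\omega_s(\theta,\theta')=\min\Big\{k_s,\ \ \alpha|\Delta_s|,\ \ \alpha|\Delta_s|\Big(\frac{n_s}{N_s}\vee\frac{k_s}{64}\Big)\Big\},\tag{3}$$
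$$Z_t(\theta,\theta')=\frac18\sum_{s<t:\ \Delta_s\ne0}\omega_s(\theta,\theta')\left(\frac{\tilde r_s-\mu(\langle x_s,\theta\rangle)}{\Delta_s}-\frac38\right).$$

> **Algorithm 1: `CPT-GLB`.** For $t=1,\dots,T$:
> 1. Form $\mathcal C_t=\{\theta\in\mathcal N:\ Z_t(\theta,\theta')\le2\Lambda\text{ for all }\theta'\in\mathcal N\}$.
> 2. Choose $(x_t,\theta_t)\in\arg\max_{\mathcal X_t\times\mathcal C_t}\langle x,\theta\rangle$, or any arm if $\mathcal C_t$ is empty.
> 3. Play $x_t$ and record $(N_t,n_t,\tilde r_t)$.

**The weight.** After division by $k_s$, the first two entries of (3) become $1\wedge(\alpha\gamma g_s/|u_s|)$. This is a pairwise version of the confidence weight of He et al. (2022) and Kim et al. (2026). The third entry is new. It is inactive when $n_s=N_s$, and it downweights rounds that were stopped before they became informative.

### 3.2 Stopping- and Corruption-Robust Confidence Sequence

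Let $\theta^\circ$ be a point of $\mathcal N$ nearest to $\theta_\star$.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, for all $t\in[T]$ we have $\theta^\circ\in\mathcal C_t$ and*
$$\sum_{s<t}\omega_s(\theta^\circ,\theta)\le128\Lambda\qquad\text{for every }\theta\in\mathcal C_t.$$

### 3.3 Proof Sketch of Theorem 1

**Step (i): Factoring the weight.** The weighted supermartingale of Kim et al. (2026, Lemma 3) needs a weight that is fixed before the reward is drawn, whereas $\omega_s$ depends on $n_s$. We write $\omega_s=a_s(k_s\wedge\bar k_s)$ with predictable $a_s\le1$ and $\bar k_s\ge64$.

**Step (ii): Capping.** Capping the information at $\bar k_s$ introduces a bias. Lemma 1 shows that the offset $3/8$ absorbs it whenever the cap is at least $64$. Any further downweighting is left to $a_s$, which Jensen's inequality handles.

**Step (iii): Corruption.** Since $\omega_s\le\alpha|\Delta_s|$, corruption and discretization move each statistic by at most $\Lambda$. Adding the statistics for $(\theta,\theta')$ and $(\theta',\theta)$ cancels the rewards and leaves the sum of weights.

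Appendix A gives the details.

## 4 Regret Upper Bound

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, `CPT-GLB` satisfies*
$$\mathrm{Reg}(T)=\widetilde O\Big(d\sqrt V+\Xi_\rho(C,\Sigma)+d(C\vee1)+R_0\Big).$$
*Here $R_0=d^2\kappa g_{\max}+d\kappa(C\vee1)\min\{\rho,\,1+\sqrt d\,\kappa g_{\max}\}$, and $R_0$ can be dropped if $R_s=0$. The quantities $V,\Sigma,\rho,g_{\max}$ take their realized values.*

At $\rho=1$ this recovers the bound of Kim et al. (2026, Theorem 2). At $C=0$ it shows that stopping alone does not change the leading term. No term that grows with $T$ contains $\kappa$.

The term $\Xi_\rho$ has three regimes:

- For $\rho\le(\Sigma/(dC))^{2/3}$, corruption is additive, but its price is multiplied by $\rho$.
- For $(\Sigma/(dC))^{2/3}\le\rho\le(\Sigma/C)^{2/3}$, the price is $\rho^{1/4}\sqrt{dC\Sigma}$.
- For larger $\rho$, it saturates at $\sqrt d\,C^{1/3}\Sigma^{2/3}$.

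**Proof Sketch of Theorem 2.** When $\rho=\infty$, the weight (3) is cubic in small prediction errors, so Theorem 1 gives a third-moment constraint. Suppose that $M$ rounds each have optimistic error about $\epsilon$. An eluder argument finds one optimistic parameter whose squared errors on earlier rounds sum to $\widetilde\Omega(M\epsilon^2/d)$. Half of this sum comes from errors of size $\widetilde\Omega(\epsilon/\sqrt d)$, so the cubes sum to $\widetilde\Omega(M\epsilon^3/d^{3/2})$. This bounds $M$. See Appendix B.

**A One-Pass Variant.** For Gaussian responses the net can be avoided. Let $H_1=(d/S^2)I$, $q_t=\|x_t\|_{H_t^{-1}}$, and $\alpha'=\sqrt d/\bar C$. Set
$$w_t=\min\Big\{1,\ \frac{\alpha'g_t}{q_t},\ \alpha'q_t\Big\},\qquad H_{t+1}=H_t+\frac{w_t}{g_t}x_tx_t^\top,\qquad\hat\theta_t=H_t^{-1}\sum_{s<t}\frac{w_s}{g_s}\tilde r_sx_s.$$
Only the third entry of $w_t$ is new. Play the arm that maximizes $\langle x,\hat\theta_t\rangle+\beta\|x\|_{H_t^{-1}}$, with $\beta=\widetilde O(\sqrt d)$ as specified in Appendix C.

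**Proposition 1.** *For Gaussian responses and any stopping rules, with probability at least $1-\delta$ this algorithm has regret $\widetilde O\big(d\sqrt V+d^{2/3}C^{1/3}\Sigma^{2/3}+d(C\vee1)\big)$.*

## 5 Regret Lower Bound

Fix $z_0\in[-S/2,S/2]$ and positive minimum exposures $\underline n_1,\dots,\underline n_T\in\mathbb T$. Put
$$\dot\mu_0=\dot\mu(z_0),\quad\bar\sigma_t^2=\frac{\dot\mu_0}{\underline n_t},\quad\bar\Sigma=\sum_t\bar\sigma_t,\quad T_{\rm eff}=\frac{\bar\Sigma}{\max_t\bar\sigma_t},\quad c_0=\frac S5\wedge\frac1{2R_s}.$$

**Theorem 3.** *Consider Bernoulli, Poisson, or Gaussian responses. Let $d\ge3$, $C>0$, and $\rho\in[1,\infty]$, with $\rho\in\mathbb N\cup\{\infty\}$ in the Bernoulli case. There are finite arm sets such that, for every policy, some $\theta_\star\in\Theta$ and some adversary with budget $C$ give*
$$\mathbb E\,\mathrm{Reg}(T)\ \gtrsim\ \frac{\min\{\Xi_\rho(C,\bar\Sigma),\ c_0\dot\mu_0T_{\rm eff}\}}{\sqrt{d\wedge\log T}}.$$
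*The instance satisfies $\underline n_t\le n_t\le N_t\le\rho\,\underline n_t$ and $\dot\mu_0/e\le\dot\mu_{t,\star}\le e\dot\mu_0$. If $\underline n_t$ is constant, the arm set is fixed and $T_{\rm eff}=T$.*

For $d=3$ the construction has two arms. Taking Bernoulli responses, $\underline n_t=1$, $C=1$, and $\rho=\infty$ gives $\Omega(T^{2/3})$. Hence no policy has regret $\widetilde O(\sqrt T)+F(C)$ for any function $F$.

**Tightness.** These instances have $\Sigma\le\sqrt e\,\bar\Sigma$ and stopping ratio at most $\rho$. Theorem 3 therefore matches the term $\Xi_\rho$ of Theorem 2 jointly in $d$, $C$, $\rho$, the dispersions, and the curvature. The terms $d\sqrt V$ and $dC$ are necessary even without stopping, in the regimes of Kim et al. (2026, Theorems 3 and 4). We do not claim that $R_0$ is optimal.

**Proof Sketch of Theorem 3.** Suppose the true mean is $\mu_+$ and the adversary wants to imitate $\mu_-=\mu_+-\Delta$. It simulates a second response process with mean $\mu_-$ and stops when the two running totals agree. Such a round needs no corruption, because both hypotheses produce the same report.

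With unit minimum exposure and planned exposure $\Delta^{-2}$, the totals fail to meet with probability of order $\Delta^2$. In that case their averages differ by about $\Delta$, so the expected cost is of order $\Delta^3$. A sandwich coupling extends this to a whole interval of means, and a union of hypercubes gives the dependence on $d$. See Appendix D.

## 6 Conclusion

Additive corruption bounds for heteroskedastic GLBs depend on the dispersion being fixed before the responses arrive. Truthful reporting alone is not enough, and the additional price is $\Xi_\rho(C,\Sigma)$ up to logarithmic factors. This statement concerns budgets measured on the averaged reward, as in Kim et al. (2026). It remains open whether the factor $\sqrt d$ can be attained in time polynomial in $d$, and whether the lower bound extends to every self-concordant family.

## A Proof of Theorem 1: Confidence Sequence

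The following lemma is proved in Appendix A.1.

**Lemma 1 (Capping).** *Let $k\ge0$ and $v$ be arbitrarily dependent random variables with $\mathbb E\exp\big(\frac k4(v-\frac14)\big)\le1$. Then for every constant $\bar k\in[64,\infty]$,*
$$\mathbb E\exp\Big(\frac{k\wedge\bar k}8\Big(v-\frac38\Big)\Big)\le1.$$

Let $\mathcal F_s$ contain everything determined before $Y_s$ starts, including $x_s$ and $N_s$. Fix $\theta'\in\mathcal N$ and consider the pair $(\theta^\circ,\theta')$. On a round with $\Delta_s\ne0$, put
$$v_s=\frac{r_s-\mu(z_s)}{\Delta_s},\qquad\lambda=\frac{u_s}{4\gamma},\qquad z_s^\circ=\langle x_s,\theta^\circ\rangle.$$

**The hypothesis of Lemma 1.** We have $R_s|\lambda|\le1/4$ and $R_s|z_s-z_s^\circ|\le1/4$. Taylor's theorem, (1), and (2) give
$$m(z_s+\lambda)-m(z_s)-\lambda\mu(z_s)\le\frac{\sqrt e}2\lambda^2\dot\mu(z_s^\circ)\le\frac{u_s\Delta_s}{16\gamma}.$$
Therefore $\exp\big(\lambda[Y_s(n)-n\mu(z_s)]-nu_s\Delta_s/(16\gamma)\big)$ is a nonnegative supermartingale in $n$. At $n=n_s$ it equals $\exp\big(\frac{k_s}4(v_s-\frac14)\big)$. By optional stopping, Lemma 1 applies conditionally on $\mathcal F_s$.

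**Factoring the weight.** Define the $\mathcal F_s$-measurable quantities
$$K_s=\frac{N_su_s\Delta_s}{\gamma},\qquad a_s=1\wedge\frac{\alpha|\Delta_s|}{K_s\wedge64},\qquad\bar k_s=\frac{\alpha|\Delta_s|}{a_s}.$$
The third entry of (3) equals $\alpha|\Delta_s|k_s/(K_s\wedge64)$, so $\omega_s=a_s(k_s\wedge\bar k_s)$.

We also have $\bar k_s\ge K_s\wedge64$. If $\bar k_s<64$, then $\bar k_s\ge K_s\ge k_s$, and we may replace $\bar k_s$ by $\infty$ without changing $\omega_s$. Lemma 1 and the concavity of $x\mapsto x^{a_s}$ now give
$$\mathbb E\Big[\exp\Big(\frac{\omega_s}8\Big(v_s-\frac38\Big)\Big)\,\Big|\,\mathcal F_s\Big]\le1.$$

**Coverage.** Apply Ville's inequality and a union bound over $\theta'$. With probability at least $1-\delta$, we have $\frac18\sum_{s<t}\omega_s(v_s-\frac38)\le\Lambda$ for all $t$ and $\theta'$. Since $\omega_s\le\alpha|\Delta_s|$, this sum differs from $Z_t(\theta^\circ,\theta')$ by at most
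$$\frac\alpha8\sum_{s<t}\big(|c_s|+L_\mu\varepsilon_0\big)\le\frac{\alpha\bar C}8=\Lambda.$$
Hence $\theta^\circ\in\mathcal C_t$.

**Width.** Exchanging the two parameters leaves $\omega_s$ unchanged, and the two normalized residuals sum to $1$. So every $\theta\in\mathcal C_t$ satisfies
$$\frac1{32}\sum_{s<t}\omega_s(\theta^\circ,\theta)=Z_t(\theta^\circ,\theta)+Z_t(\theta,\theta^\circ)\le4\Lambda.\qquad\blacksquare$$

### A.1 Proof of Lemma 1

Let $y=\frac k4(v-\frac14)$ and $\phi=\frac{k\wedge\bar k}8(v-\frac38)$. If $k\le\bar k$ or $v\ge1/4$, then $\phi\le y/2$. Otherwise $\phi\le-\bar k/64\le-\log2$. In both cases
$$e^\phi\le\max\{e^{y/2},\,1/2\}\le(1+e^y)/2,$$
and the right side has mean at most $1$. Averaging a likelihood ratio with $1$ in this way is a classical device (e.g., Birgé and Massart, 1993). $\blacksquare$

## B Proof of Theorem 2: Regret Upper Bound

Work on the event of Theorem 1, and let $U_t=\langle x_t,\theta_t-\theta^\circ\rangle$. Since $\theta^\circ\in\mathcal C_t$, optimism gives $U_t\ge0$ and
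$$|\langle x_{t,\star},\theta_\star\rangle-z_t^\circ|\le U_t+\varepsilon_0,\qquad\mathrm{Reg}(T)\le\frac2T+\sum_t\big[\mu(z_t^\circ+U_t)-\mu(z_t^\circ)\big].\tag{4}$$

Define
$$\nu_s=\dot\mu(z_s^\circ),\qquad\varsigma_s^2=g_s\nu_s,\qquad y_s=\frac{\nu_sx_s}\gamma,\qquad f_{t,s}=|\langle y_s,\theta_t-\theta^\circ\rangle|.$$
For the pair $(\theta^\circ,\theta_t)$, inequality (2) gives $|\Delta_s|\ge f_{t,s}$ and $k_s\ge f_{t,s}^2/\varsigma_s^2$. Theorem 1 therefore implies
$$\sum_{s<t}\Psi_{\varsigma_s}(f_{t,s})\le2^{13}\Lambda,\qquad\Psi_\varsigma(f):=\min\Big\{\frac{f^2}{\varsigma^2},\ \alpha f,\ \alpha f\Big(\frac1\rho\vee\frac{f^2}{\varsigma^2}\Big)\Big\}.\tag{5}$$

Let $D=d\log_2(1+8\gamma^2T^3)$. The next lemma is proved in Appendix B.1.

**Lemma 2 (Counting).** *Let $\epsilon,\varsigma>0$. Let $I$ be a set of $M\ge2D$ rounds, each with $f_{t,t}\ge\epsilon$, $\varsigma_t\le\varsigma$, and $S\|y_t\|_2\le\gamma T\epsilon$. Then*
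$$M\epsilon^2\lesssim D\max\Big\{\Lambda\varsigma^2,\ \ \bar C\epsilon,\ \ \bar C\min\big(\rho\epsilon,\ \sqrt\rho\,\varsigma,\ \sqrt D\,\varsigma^2/\epsilon\big)\Big\}.\tag{6}$$

Call round $t$ *local* if $R_sU_t\le1$, and put $F=2SL_\mu$. Then $f_{t,t}\le F$ and $S\|y_t\|_2\le F/2$.

**Local rounds.** By (1) and (4), the summand in (4) is at most $e\gamma f_{t,t}$. They also give $\nu_t\le e^{5/4}\dot\mu_{t,\star}$, so $\varsigma_t\le2\sigma_t$.

Rounds with $f_{t,t}\le F/T$ contribute at most $F$ to $\sum_tf_{t,t}$. Let $\varsigma_{\max}$ be the largest $\varsigma_t$ over local rounds. Split the remaining local rounds into $O(\log^2T)$ classes, each described by a pair $(\epsilon,\varsigma)$:

- $f_{t,t}\in(\epsilon,2\epsilon]$, where $\epsilon\ge F/(2T)$;
- either $\varsigma_t\in(\varsigma/2,\varsigma]$, or $\varsigma_t\le\varsigma=\varsigma_{\max}/T$.

A class of size $M$ satisfies $M\varsigma\le4\Sigma$ and $M\varsigma^2\le16V$. If $M<2D$, then $M\epsilon\le2DF$. Otherwise Lemma 2 applies, and solving each case of (6) for $M\epsilon$ gives
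$$M\epsilon\lesssim\sqrt{D\Lambda M\varsigma^2}+D\bar C+\min\Big\{D\rho\bar C,\ \rho^{1/4}\sqrt{D\bar CM\varsigma},\ \sqrt D\,\bar C^{1/3}(M\varsigma)^{2/3}\Big\}.$$
Summing over classes, local rounds contribute $\widetilde O\big(d\sqrt V+d(C\vee1)+\Xi_\rho(\bar C,\Sigma)\big)$.

If $C\ge1/T$, then $\Xi_\rho(\bar C,\Sigma)\le2\,\Xi_\rho(C,\Sigma)$. Otherwise $\Sigma^2\le TV$ gives
$$\bar C^{1/3}\Sigma^{2/3}\le(2V)^{1/3}\lesssim1+\sqrt V,\tag{7}$$
so $\Xi_\rho(\bar C,\Sigma)$ is absorbed by the other terms.

**Nonlocal rounds.** These occur only if $R_s>0$, and each contributes at most $F$. By (1), they split into $O(\gamma)$ classes of the form $\nu_t\in(\nu/2,\nu]$ with $\nu\ge1/\kappa$.

A class of size $M\ge2D$ satisfies the hypotheses of Lemma 2 with $\epsilon=\nu/(2\gamma R_s)$ and $\varsigma^2=g_{\max}\nu$. Here $1/\epsilon=\widetilde O(\kappa)$ and $\varsigma^2/\epsilon^2=\widetilde O(\kappa g_{\max})$. Dividing (6) by $\epsilon^2$ shows that every class has size
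$$\widetilde O\Big(d+d^2\kappa g_{\max}+d\kappa\bar C\big[1+\min(\rho,\sqrt d\,\kappa g_{\max})\big]\Big)=\widetilde O(d+R_0).\qquad\blacksquare$$

### B.1 Proof of Lemma 2

We begin with the binning argument of Russo and Van Roy (2013). Take an infinite list of empty bins and process $I$ in time order. Place $t$ in the first bin $B$ with $\sum_{s\in B}f_{t,s}^2\le\epsilon^2/2$.

Just before $t$ joins $B$, let $A=\frac{\epsilon^2}{8S^2}I_d+\sum_{s\in B}y_sy_s^\top$. Then $\|\theta_t-\theta^\circ\|_A^2\le\epsilon^2$, so Cauchy–Schwarz gives $\|y_t\|_{A^{-1}}\ge1$. Each insertion therefore at least doubles $\det A$. The determinant grows by a total factor of at most $(1+8\gamma^2T^3)^d$, so each bin holds at most $D$ rounds.

Let $t$ be the round that opened the last nonempty bin. It was rejected by at least $M/D-1\ge M/(2D)$ bins. Write $\bar f_s=f_{t,s}\wedge\epsilon$. Each rejecting bin has $\sum_s\bar f_s^2\ge\epsilon^2/2$, so
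$$\sum_{s\in I,\ s<t}\bar f_s^2\ge\frac{M\epsilon^2}{4D}.$$
Terms with $\bar f_s<\epsilon/\sqrt{8D}$ contribute at most $M\epsilon^2/(8D)$. The other terms thus contribute at least $M\epsilon^2/(8D)$.

For $f\in[\epsilon/\sqrt{8D},\epsilon]$, we have
$$\frac{f^2}{\Psi_\varsigma(f)}=\max\Big\{\varsigma^2,\ \frac f\alpha,\ \frac1\alpha\min\Big(\rho f,\frac{\varsigma^2}f\Big)\Big\}\le\max\Big\{\varsigma^2,\ \frac\epsilon\alpha,\ \frac1\alpha\min\Big(\rho\epsilon,\ \sqrt\rho\,\varsigma,\ \frac{\sqrt{8D}\,\varsigma^2}\epsilon\Big)\Big\}.$$
The function $\Psi_\varsigma(f)$ is nondecreasing in $f$ and nonincreasing in $\varsigma$. Hence (5) gives $\sum_{s\in I,\,s<t}\Psi_\varsigma(\bar f_s)\le2^{13}\Lambda$. Combining these bounds with $\Lambda/\alpha=\bar C/8$ proves (6). $\blacksquare$

## C Proof of Proposition 1: The One-Pass Variant

Rounds with $x_t=0$ make no update. For the others, put
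$$p_t=w_tn_t,\qquad a_t=1\wedge\alpha'q_t,\qquad M_t=\frac{\alpha'}{a_tq_t}.$$
Then $p_t=a_t(n_t\wedge M_t)$, and $a_t$ and $M_t$ are predictable.

**Potential.** We use the trace recursion of Kim et al. (2026, Lemma 10). Since $p_t\le\alpha'/q_t$, we have $\operatorname{tr}H_{t+1}\le\operatorname{tr}H_t+\alpha'\sqrt{\operatorname{tr}H_t}$. Thus $\sqrt{\operatorname{tr}H_t}$ grows by at most $\alpha'/2$ per round. The AM–GM inequality and the matrix determinant lemma give
$$\log\frac{\det H_{T+1}}{\det H_1}\le G:=2d\log\Big(1+\frac{\alpha'ST}{2d}\Big),\qquad\sum_t(1\wedge p_tq_t^2)\le2G.\tag{8}$$

**Confidence radius.** Write $Y_s(n)=nz_s+W_s(n)$ with $W_s$ a standard Brownian motion. Then
$$p_s(r_s-z_s)=a_sW_s(n_s\wedge M_s)+p_se_s,\qquad e_s=\Big(\frac{W_s(n_s)}{n_s}-\frac{W_s(M_s)}{M_s}\Big)\mathbf 1\{n_s>M_s\}.$$

Let $\xi_t=\sum_{s<t}a_sW_s(n_s\wedge M_s)x_s$. Since $a_s^2(n_s\wedge M_s)\le p_s$, optional stopping shows that $\exp\big(\langle v,\xi_t\rangle-\frac12\|v\|_{H_t-H_1}^2\big)$ is a supermartingale for each $v$. Integrate over $v\sim N(0,H_1^{-1})$ and apply Ville's inequality, as in Abbasi-Yadkori et al. (2011). With probability at least $1-\delta/2$,
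$$\|\xi_t\|_{H_t^{-1}}^2\le G+2\log(2/\delta)\qquad\text{for all }t\in[T].$$

Let $\ell=\log(4T/\delta)$. Ville's inequality also gives $\mathbb P(\exists n\ge M:|W(n)|\ge n\sqrt{2\ell/M})\le2e^{-\ell}$. So with probability at least $1-\delta/2$, we have $p_se_s^2\le8\ell a_s$ for all $s$. Whenever $e_s\ne0$, we have $p_s=\alpha'/q_s$ and hence $a_s=1\wedge p_sq_s^2$. By (8),
$$\Big\|\sum_{s<t}p_se_sx_s\Big\|_{H_t^{-1}}^2\le\sum_sp_se_s^2\le16\ell G.$$

Corruption contributes at most $\sum_sp_sq_s|c_s|\le\alpha'C\le\sqrt d$, and regularization contributes at most $\sqrt d$. Therefore
$$\|\hat\theta_t-\theta_\star\|_{H_t}\le\beta:=2\sqrt d+\sqrt{G+2\log(2/\delta)}+4\sqrt{\ell G}.$$

**Regret.** By optimism, round $t$ costs at most $2S\wedge2\beta q_t$. At most $2G$ rounds have $p_tq_t^2>1$. On the other rounds, the values
$$p_tq_t^2=\min\{q_t^2/g_t,\ \alpha'q_t,\ \alpha'q_t^3/g_t\}$$
sum to at most $2G$. Split these rounds by which entry attains the minimum. Hölder's inequality bounds their total $\sum q_t$ by
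$$\sqrt{2GV}+2G/\alpha'+(2G/\alpha')^{1/3}\Sigma^{2/3}.$$
Multiply by $2\beta=\widetilde O(\sqrt d)$ and use $G/\alpha'=\widetilde O(\sqrt d\,\bar C)$, together with (7) when $C<1/T$. $\blacksquare$

## D Proof of Theorem 3: Regret Lower Bound

The main ingredient is the following lemma, proved in Appendix D.1.

**Lemma 3 (Hiding a Parameter by Stopping).** *Consider Bernoulli, Poisson, or Gaussian responses. Let $z_-<z_+$, $\zeta=z_+-z_-$, and $\Delta=\mu(z_+)-\mu(z_-)$, and let $0<\underline n\le N$ belong to $\mathbb T$. There is a law $Q$ with the following property. For every $z\in[z_-,z_+]$, an adversary watching a process $Y$ with parameter $z$ can choose a randomized stopping time $n\in[\underline n,N]$ and a corruption $c$ such that*
$$\big(n,\ Y(n)/n+c\big)\sim Q,\qquad\mathbb E|c|\le\Delta\,\underline n\Big(\frac2N+\zeta\Delta\Big).$$
*If $z=z_-$, then $c=0$.*

If $\rho=\infty$, replace it by an integer large enough that the third entry of $\Xi_\rho$ is the smallest. Put
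$$\bar\sigma=\max_t\bar\sigma_t,\qquad\chi_t=\bar\sigma_t/\bar\sigma,\qquad\ell=\sqrt{d\wedge2\log(16T)}.$$
Note that $\sum_t\chi_t=T_{\rm eff}$.

**Construction.** Let $b\in[1,d-2]$ be an integer chosen at the end, and let $B=\lfloor(d-1)/(b+1)\rfloor$. Then $B\ge d/(6b)$. Define
$$\epsilon=2^{-11}\min\Big\{\frac{d\rho C}{bT_{\rm eff}},\ \Big(\frac{dC\bar\sigma^2}{bT_{\rm eff}}\Big)^{1/3},\ \frac{c_0\dot\mu_0}{\sqrt b}\Big\},\qquad\eta=\frac\epsilon{\dot\mu_0},\qquad h=\frac{\eta\sqrt b}\ell.$$
Both $\eta$ and $h$ are at most $c_0$.

Take orthonormal vectors $\mathbf e_0$ and $\mathbf e_{j,i}$ for $j\in[B]$ and $0\le i\le b$. For $j,J\in[B]$ and $\mathbf a,\mathbf v\in\{\pm1\}^b$, define the arms and parameters
$$x_{t,j,\mathbf a}=\frac1{\sqrt3}\Big(\mathbf e_0+\chi_t\mathbf e_{j,0}+\frac{\chi_t}{\sqrt b}\sum_{i=1}^ba_i\mathbf e_{j,i}\Big),\qquad\theta_{J,\mathbf v}=\sqrt3\Big(z_0\mathbf e_0+\eta\,\mathbf e_{J,0}+\frac h{\sqrt b}\sum_{i=1}^bv_i\mathbf e_{J,i}\Big).$$
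The arms have norm at most $1$, and $\|\theta_{J,\mathbf v}\|_2^2\le3S^2(\frac14+\frac2{25})<S^2$. Their inner product is
$$z_0+\chi_t\mathbf 1\{j=J\}\big(\eta+h\langle\mathbf a,\mathbf v\rangle/b\big).$$

The optimal value $z_0+\chi_t(\eta+h)$ lies within $1/R_s$ of $z_0$, so (1) gives the stated bounds on $\dot\mu_{t,\star}$. By (1) again, any arm with $\langle\mathbf a,\mathbf v\rangle\le0$ has regret at least $\dot\mu_0\chi_th/e$.

**Indistinguishability.** Draw $(J,\mathbf v)$ uniformly. Call a pull *typical* if $|\langle\mathbf a,\mathbf v\rangle|\le\ell\sqrt b$. A typical pull has parameter in $[z_0,z_0+2\chi_t\eta]$. Let $Q_t$ be the law from Lemma 3 for this interval, with exposures $\underline n_t$ and $N_t=\rho\,\underline n_t$.

Consider an ideal experiment with no budget. The adversary applies Lemma 3 on typical pulls. On other pulls, the learner receives a fresh draw from $Q_t$ at no cost. Given the past, the arm, and $(J,\mathbf v)$, the feedback always has law $Q_t$. The learner's choices $(j_t,\mathbf a_t)$ are therefore independent of $(J,\mathbf v)$, and
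$$\mathbb P(j_t=J)=1/B,\qquad\mathbb P(\langle\mathbf a_t,\mathbf v\rangle\le0)\ge1/2.$$

If $\ell=\sqrt d$, every pull is typical. Otherwise, Hoeffding's inequality bounds the probability that any pull is atypical by $2Te^{-\ell^2/2}=1/8$.

**Enforcing the Budget.** A pull with $j_t\ne J$ has parameter $z_0$ and costs nothing. For $j_t=J$, Lemma 3 applies with $\zeta=2\chi_t\eta$ and $\Delta\le2e\chi_t\epsilon$. Since $\underline n_t=\dot\mu_0/(\chi_t\bar\sigma)^2$, the expected cost of such a pull is at most $\chi_t(11\epsilon/\rho+60\epsilon^3/\bar\sigma^2)$. The total expected cost is thus at most
$$\frac{6bT_{\rm eff}}d\Big(\frac{11\epsilon}\rho+\frac{60\epsilon^3}{\bar\sigma^2}\Big)\le\frac C8.$$

We truncate the attack as in Kim et al. (2026, Theorem 4). The real adversary follows the ideal one until a pull is atypical or a proposed corruption would exceed the budget. From then on it does not corrupt, and it stops any process not yet started at $\underline n_t$.

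By Markov's inequality, the two experiments agree throughout with probability at least $3/4$. In the real experiment, therefore, $\mathbb P(\langle\mathbf a_t,\mathbf v\rangle\le0)\ge1/4$ for every $t$.

**Regret.** Put $A_1=d\rho C$ and $A_2=(dC)^{1/3}\bar\Sigma^{2/3}$. Averaging over $(J,\mathbf v)$ gives
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{\dot\mu_0hT_{\rm eff}}{4e}=\frac{2^{-13}}{e\ell}\min\big\{A_1b^{-1/2},\ A_2b^{1/6},\ c_0\dot\mu_0T_{\rm eff}\big\}.$$

It remains to choose $b$. Note that $\Xi_\rho(C,\bar\Sigma)=\min\{A_1,\ A_1^{1/4}A_2^{3/4},\ A_2d^{1/6}\}$, and let $b^*=(A_1/A_2)^{3/2}$.

- If $b^*<1$, take $b=1$. The smaller of the first two entries is $A_1\ge\Xi_\rho(C,\bar\Sigma)$.
- Otherwise take $b=\lfloor b^*\rfloor\wedge(d-2)$, so that $(b^*\wedge d)/3\le b\le b^*$. The smaller of the first two entries is $A_2b^{1/6}\ge3^{-1/6}\,\Xi_\rho(C,\bar\Sigma)$.

Some $(J,\mathbf v)$ attains at least the average, which proves the theorem. $\blacksquare$

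### D.1 Proof of Lemma 3

The adversary builds processes $Y_-$ and $Y_+$ that enclose $Y$ until they meet, and whose joint law does not depend on $z$. Running two processes independently until they meet is a classical coupling (Lindvall, 1992). The additional task here is to keep $Y$ between them.

**Lowering and raising.** From $Y$ and private randomness, the adversary generates $Y^\downarrow$ and $Y^\uparrow$ online, with parameters $z_-$ and $z_+$:

- *Bernoulli:* thin the successes to get $Y^\downarrow$, and randomly turn failures into successes to get $Y^\uparrow$.
- *Poisson:* thin the events to get $Y^\downarrow$, and add an independent Poisson process to get $Y^\uparrow$.
- *Gaussian:* subtract or add a deterministic drift.

In each case $Y-Y^\downarrow$ and $Y^\uparrow-Y$ are nondecreasing, and the law of $(Y^\downarrow,Y^\uparrow)$ does not depend on $z$. The adversary also simulates processes $Y'_-$ and $Y'_+$ with parameters $z_-$ and $z_+$, independent of everything else.

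**The sandwich.** On $[0,\underline n]$, set $(Y_-,Y_+)=(Y^\downarrow,Y^\uparrow)$. Afterwards, use two modes:

- In mode A, $(Y_-,Y_+)$ follows the increments of $(Y^\downarrow,Y'_+)$, so $Y-Y_-$ is nondecreasing.
- In mode B, it follows the increments of $(Y'_-,Y^\uparrow)$, so $Y_+-Y$ is nondecreasing.

Start in mode A. Switch to B as soon as $Y_+=Y$, and back to A as soon as $Y=Y_-$. From the meeting time $\tau=\inf\{s\ge\underline n:Y_+(s)=Y_-(s)\}$ onward, stay in mode A.

The gaps $Y_+-Y$ and $Y-Y_-$ move continuously or by unit steps on the integers, so neither can become negative without first hitting zero. Hence $Y_-\le Y\le Y_+$ up to time $\tau$. Switching times can accumulate only in the Gaussian case. There, continuity forces all three processes to agree at the accumulation point, so that point is $\tau$ and the construction is well defined.

The mode is predictable, and each mode drives the pair by two independent processes with parameters $z_-$ and $z_+$. The increments of $(Y_-,Y_+)$ after $\underline n$ are therefore those of an independent pair, and are independent of the past. This follows from the strong Markov property in the lattice cases and from Lévy's characterization in the Gaussian case. In particular, the law of $(Y_-,Y_+)$ does not depend on $z$.

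**The report.** Stop at $n=\tau\wedge N$ and report $Y_-(n)/n$. The pair consisting of $n$ and the report is a function of $(Y_-,Y_+)$, so its law $Q$ does not depend on $z$. If $z=z_-$, then $Y^\downarrow=Y$ and mode B is never used, so $c=0$.

Let $\Gamma=Y_+-Y_-$. We have $\Gamma(n)\ge0$, and $\Gamma(n)=0$ unless $n=N$. The sandwich therefore gives $|c|\le\Gamma(n)/N$.

**The cost.** We have $\Gamma(\underline n)\ge0$ and $\mathbb E\,\Gamma(\underline n)=\Delta\underline n$. After $\underline n$, the increments of $\Gamma$ have cumulant function
$$\psi(\lambda)=m(z_++\lambda)-m(z_+)+m(z_--\lambda)-m(z_-).$$
It satisfies $\psi'(0)=\Delta$, $\psi(-\zeta)=0$, and $\psi'(-\zeta)=-\Delta$. Evaluating the exponential martingale and its derivative in $\lambda$ shows that, for $s\ge\underline n$, the following are martingales:
$$\Gamma(s)-\Delta s,\qquad e^{-\zeta\Gamma(s)},\qquad\big(\Gamma(s)+\Delta(s-\underline n)\big)e^{-\zeta\Gamma(s)}.$$

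Stop each at the bounded time $n$. The third gives
$$\mathbb E\big[(n-\underline n)e^{-\zeta\Gamma(n)}\big]\le\mathbb E\,\Gamma(\underline n)/\Delta=\underline n.$$
The second gives
$$\mathbb E\big[(n-\underline n)(1-e^{-\zeta\Gamma(n)})\big]\le N\,\mathbb E\big[1-e^{-\zeta\Gamma(\underline n)}\big]\le N\zeta\Delta\,\underline n.$$
Adding these yields $\mathbb En\le\underline n(2+N\zeta\Delta)$. The first gives $\mathbb E\,\Gamma(n)=\Delta\,\mathbb En$. Hence
$$\mathbb E|c|\le\frac{\Delta\,\mathbb En}N\le\Delta\,\underline n\Big(\frac2N+\zeta\Delta\Big).\qquad\blacksquare$$
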